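# The Price of Partial Observability in Multi-Sensor Sequential Change Detection: A Random Spanning Forest Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $m$ of $p$ correlated Gaussian sensors can be read at each epoch, how much later is a mean shift detected than when all of them are read? In the limit of rare false alarms, the worst-case delay ratio is $p/m$ for independent sensors, and it is unbounded for general covariance matrices. We determine it for attractive sensors, whose partial correlations are nonnegative. The ratio is $(1+o(1))(2p/m-1)$ as $m\to\infty$, uniformly in $p$, with no assumption on the condition number, the dependence graph or the shift. The lower bound holds even for adaptive schemes that know the shift. The upper bound is attained by a sampling strategy that ignores the data and reads whole trees of a random spanning forest. Its analysis rests on a matrix inequality for such forests.

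## Introduction

Monitoring systems often have more sensors than they can read at once. Zhang and Hoi (2019) study this situation for correlated Gaussian streams, under the name Partially Observable Multi-sensor Sequential Change Detection (POMSCD). They score a sensor set $Z$ by the reward $\mu_Z'\Sigma_Z^{-1}\mu_Z$ and select sets with a bandit algorithm. In their experiments its delay lies between those of uniform random sampling (RAND) and full observation (ORACLE).

We ask how large the gap to ORACLE has to be. Correlation makes this delicate, because ORACLE can cancel noise by combining many simultaneous readings. Reading the same sensors at different epochs does not reproduce the cancellation.

Call $\Sigma$ *attractive* if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. This is the Gaussian $\mathrm{MTP}_2$ class (Karlin and Rinott 1983). It contains the equicorrelated model of Zhang and Hoi, all Gaussian free fields, and their marginals. Our results are unaffected by changing the signs of sensors, so they also cover one-factor models and latent tree models.

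Our contributions are as follows. (i) For every attractive $\Sigma$, we construct one distribution on $m$-subsets that retains essentially a fraction $m/(2p-m)$ of ORACLE's reward, for all shifts simultaneously. (ii) We show that no strategy, adaptive or not, can guarantee asymptotically more. (iii) We deduce the delay ratio $2p/m-1$, and show that the corresponding ratio for RAND is $p(p-1)/(m(m-1))$.

## Related Work

Adaptive sampling for change detection is studied by Liu, Mei, and Shi (2015), by Gopalan, Lakshminarayanan, and Saligrama (2021), and, for dependent streams, by Chaudhuri, Fellouris, and Tajer (2024). Veeravalli, Fellouris, and Moustakides (2023) attain the first-order delay of the best available action for finitely many post-change parameters. These optimality results compare schemes with the same sensing budget. We know of no earlier determination of the cost of the budget itself for attractive sensors.

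The fraction of reward that a distribution on subsets guarantees also governs randomized block coordinate descent (Qu et al. 2016). The closest result is due to Mutný, Dereziński, and Krause (2020), who compute it exactly for determinantal sampling. Their value depends on the smallest eigenvalue of $\Sigma$ and can tend to zero on attractive models. For the different task of structure learning, Kelner et al. (2020) showed that attractiveness can replace condition number bounds.

Our clusters form the loop-erased partition of a network (see Avena, Driessen, and Koperberg 2021). Tremblay, Amblard, and Barthelmé (2017) sample graph signals at the *roots* of such a forest, whereas we read entire trees. We use the classical description of the Green's function by two-component forests (Chaiken 1982; Kassel, Kenyon, and Wu 2015). Resistances in the graph induced by a forest component, which are related to our Lemma 1, are studied by Lyons, Peres, and Sun (2020) and Li, Liu, and Peres (2026).

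## Problem Formulation

The vectors $X(t)\in\mathbb R^p$ are independent, with law $N(0,\Sigma)$ for $t<\tau$ and $N(\mu,\Sigma)$ for $t\ge\tau$. The matrix $\Sigma\succ0$ is known, while $\tau$ and $\mu\ne0$ are not. At epoch $t$, a scheme uses its past observations and independent randomness to choose a set $Z(t)$ of exactly $m$ sensors, and reads them. Throughout, $2\le m<p$ and $\rho=m/p$.

The reward of a set $Z$ is

$$r_Z(\mu)=\mu_Z'\Sigma_Z^{-1}\mu_Z=\max_{\operatorname{supp}(u)\subseteq Z}\{2u'\mu-u'\Sigma u\}.\tag{1}$$

It is increasing in $Z$ and equals twice the Kullback–Leibler divergence of one reading. ORACLE's reward is $r(\mu)=\mu'\Sigma^{-1}\mu$. A *design* is a distribution on $m$-subsets. Its *efficiency* is

$$\min_{\mu\ne0}\ \mathbb E\,r_Z(\mu)/r(\mu).$$

For a stopping time $T$, let $ARL_0$ be its mean when no change occurs. We measure delay by Lorden's criterion,

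$$ADD(T,\mu)=\sup_\tau\operatorname{ess\,sup}\ \mathbb E_{\tau,\mu}\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$

We use two known facts about schemes with $ARL_0\ge\gamma$, for fixed $\Sigma,\mu$ and $\gamma\to\infty$. With full observation, the optimal delay is $(1+o(1))\,2\log\gamma/r(\mu)$ (Lorden 1971). With $m$ sensors, every scheme, even one that knows $\mu$, satisfies

$$ADD(T,\mu)\ge(1-o(1))\frac{2\log\gamma}{\max_{|Z|=m}r_Z(\mu)}\tag{2}$$

(Veeravalli, Fellouris, and Moustakides 2023, Theorem 1). We therefore define the *price of partial observability* as

$$\Pi(p,m)=\sup_{\Sigma\text{ attractive}}\ \inf_{(T_\gamma)}\ \sup_{\mu\ne0}\ \limsup_{\gamma\to\infty}\frac{ADD(T_\gamma,\mu)}{2\log\gamma/r(\mu)},$$

where the infimum runs over families of $m$-sensor schemes with $ARL_0(T_\gamma)\ge\gamma$.

## Our Method

We first group the sensors into random clusters that can be read separately with little loss. We then control the cluster sizes, so that the budget holds at every epoch.

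### Cluster Sampling by Random Spanning Forests

Let $\Sigma$ be attractive and $K=\Sigma^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. By the Schur complement formula, every $\Sigma_Z$ is therefore attractive. Also $h=\Sigma\mathbf 1$ is positive. Dividing sensor $i$ by $h_i$ leaves efficiencies unchanged and makes the $i$th row sum of $K$ equal to $h_i$. So we may assume $K\mathbf 1>0$.

Form a network on $\{0,1,\dots,p\}$ with edge weights $w_{ij}=-K_{ij}$ and $w_{i0}=(K\mathbf 1)_i$. With $\delta_i$ the coordinate vectors,

$$K=\sum_e w_eb_eb_e',\qquad b_{ij}=\delta_i-\delta_j,\quad b_{i0}=\delta_i.\tag{3}$$

Fix a set $B$ of sensors, called *anchors*, and let $W$ be the remaining sensors. Merge $B$ into vertex $0$, adding the weights of parallel edges. This gives a network on $W\cup\{0\}$ whose matrix (3) is $L=K_W$. Its inverse $\Gamma=L^{-1}$ is the covariance of $X_W$ given $X_B$.

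Write $w(F)$ for the product of the weights in an edge set $F$. For any network with nonnegative weights, the all-minors matrix-tree theorem (Chaiken 1982) gives

$$\det L=\sum_{\mathcal T}w(\mathcal T),\qquad \operatorname{adj}L=\sum_Fw(F)\,\mathbf 1_{S(F)}\mathbf 1_{S(F)}'.\tag{4}$$

Here $\mathcal T$ ranges over spanning trees, $F$ ranges over spanning forests with two components, and $S(F)$ is the component not containing $0$.

Draw a spanning tree $\mathcal T$ with probability $w(\mathcal T)/\det L$ and delete vertex $0$. Call the resulting components *clusters*. Each has a unique *root*, its vertex adjacent to $0$ in $\mathcal T$. Let $Q_{ij}$ be the probability that $i$ and $j$ lie in the same cluster, and let $\circ$ denote the entrywise product.

**Lemma 1.** $\Gamma\circ Q\preceq2\Gamma$.

*Proof.* Fix $\xi\in\{\pm1\}^W$. Define $\sigma(\mathcal T)\in\{\pm1\}^W$ by giving each vertex the sign that $\xi$ gives its root.

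For any $\sigma\in\{\pm1\}^W$, let $G_\sigma$ be the subnetwork consisting of the edges $ij$ with $\sigma_i=\sigma_j$ and the edges $i0$ with $\sigma_i=\xi_i$. Let $L_\sigma$ be its matrix. A spanning tree lies in $G_\sigma$ exactly when $\sigma(\mathcal T)=\sigma$. Hence

$$P(\sigma(\mathcal T)=\sigma)=\det L_\sigma/\det L.$$

A two-component forest $F$ lies in $G_\sigma$ for exactly two $\sigma$. Indeed, the signs in the component of $0$ are forced, and $S(F)$ may take either constant sign. By (4),

$$\sum_\sigma\operatorname{adj}L_\sigma=2\operatorname{adj}L.$$

Let $D_\sigma=\operatorname{diag}(\sigma)$. Every edge of $G_\sigma$ satisfies $D_\sigma b_e=\pm b_e$, so $D_\sigma LD_\sigma\succeq L_\sigma$. When $\det L_\sigma>0$, inverting gives $D_\sigma\Gamma D_\sigma\preceq L_\sigma^{-1}$. All the adjugates are positive semidefinite, so

$$\mathbb E\big[D_{\sigma(\mathcal T)}\Gamma D_{\sigma(\mathcal T)}\big]\preceq\sum_{\sigma:\,\det L_\sigma>0}\frac{\operatorname{adj}L_\sigma}{\det L}\preceq2\Gamma.$$

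Now average over uniform $\xi$. Different clusters receive independent signs, so the left side becomes $\Gamma\circ Q$. ∎

**Lemma 2.** *Keep each cluster independently with probability $s$, and let $Y$ be the union of those kept. For every $\mu$,*

$$\mathbb E\,r_{B\cup Y}(\mu)\ge\frac{s}{2-s}\,r(\mu).$$

*Proof.* Put $\nu=\mu_W-\Sigma_{WB}\Sigma_B^{-1}\mu_B$. Block inversion gives

$$r_{B\cup Y}(\mu)=r_B(\mu)+\nu_Y'\Gamma_Y^{-1}\nu_Y.$$

Let $u=\Gamma^{-1}\nu$ and $R=u'\Gamma u=r(\mu)-r_B(\mu)$. Apply (1) to $\Gamma$ with the test vector $(u\circ\mathbf 1_Y)/(2-s)$, a shrunken Horvitz–Thompson (1952) estimate of $u$. Since $P(i,j\in Y)=s^2+s(1-s)Q_{ij}$, Lemma 1 yields

$$\mathbb E\,\nu_Y'\Gamma_Y^{-1}\nu_Y\ge\frac{2sR}{2-s}-\frac{s^2R+2s(1-s)R}{(2-s)^2}=\frac{sR}{2-s}.$$

Adding $r_B(\mu)\ge0$ and using $s/(2-s)\le1$ completes the proof. ∎

### Meeting the Sensing Constraint

Without anchors, one cluster may contain almost every sensor. We control this through

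$$a(B)=\mathbf 1'Q\mathbf 1/p^2,$$

the probability that two independent uniform sensors share a cluster.

**Lemma 3.** *For every $\theta>0$ there is an anchor set with $|B|+\theta a(B)\le8(\theta p)^{1/3}$.*

*Proof.* Start a random walk at a uniform sensor, with transition probabilities proportional to the edge weights. Let $\alpha_B(v)$ be the probability that it visits $v$ strictly before hitting $B\cup\{0\}$. This vanishes on $B$ and is nonincreasing in $B$.

By Wilson's (1996) algorithm, the path in $\mathcal T$ from $i$ to $0$ can be generated by loop-erasing a walk from $i$. The branch from $j$ is then the loop erasure of an independent walk stopped on meeting that path. Thus $i$ and $j$ share a cluster only if the two walks visit a common vertex of $W$. A union bound gives

$$a(B)\le\sum_v\alpha_B(v)^2.$$

It now suffices to show that every set $A$ of $n$ sensors has a subset $B$ with

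$$|B|+\theta\sum_{v\in A}\alpha_B(v)^2\le8x,\qquad x=(\theta n)^{1/3}.\tag{5}$$

We use induction on $n$. Let $k=\lfloor2x\rfloor$. If $k\ge n$, which includes the case $n=0$, take $B=A$.

Otherwise, let $B_1$ be a uniform $k$-subset of $A$. Fix a trajectory run until it hits $0$. List $A$ in order of first visit, with unvisited elements last. The expected number of entries preceding all elements of $B_1$ is $(n-k)/(k+1)$. So some choice of $B_1$ satisfies

$$\sum_{v\in A}\alpha_{B_1}(v)\le\frac n{k+1}.\tag{6}$$

Let $A'$ consist of the $\lfloor n/8\rfloor$ elements of $A$ with the largest $\alpha_{B_1}$. On $A\setminus A'$ we have $\alpha_{B_1}\le8/(k+1)$, and hence

$$\theta\sum_{v\in A\setminus A'}\alpha_{B_1}(v)^2\le\frac{8\theta n}{(k+1)^2}\le2x.$$

By induction, some $B_2\subseteq A'$ has $|B_2|+\theta\sum_{v\in A'}\alpha_{B_2}(v)^2\le4x$. By monotonicity, $B=B_1\cup B_2$ makes the left side of (5) at most $2x+2x+4x$. ∎

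If too many sensors are selected, we discard some at random.

**Lemma 4.** *If $|Z|=n\ge m$ and $Z'$ is a uniform $m$-subset of $Z$, then*

$$\mathbb E\,r_{Z'}(\mu)\ge\frac{m(m-1)}{n(n-1)}\,r_Z(\mu)\ge\Big(1-\frac{2(n-m)}m\Big)r_Z(\mu).$$

*Proof.* Let $\Phi=\Sigma_Z^{-1}$, and let $D$ be its diagonal part. Attractiveness gives $x'(2D-\Phi)x\ge|x|'\Phi|x|\ge0$ for all $x$, so $D^{-1}\preceq2\Phi^{-1}$. By block inversion,

$$\sum_{i\in Z}\big(r_Z(\mu)-r_{Z\setminus\{i\}}(\mu)\big)=\sum_{i\in Z}\frac{(\Phi\mu_Z)_i^2}{\Phi_{ii}}\le2r_Z(\mu).$$

One uniform deletion therefore retains at least a fraction $1-2/n$ in expectation. Iterating gives $\prod_{j=m+1}^n(1-2/j)$, which yields both bounds. ∎

---

**Algorithm 1: Forest sampling**

**Input:** attractive $\Sigma$ and budget $m$.

**Initialize:** set $\eta=2p^{-1/4}$ and $\theta=p/(4\eta)$. Choose $B$ by Lemma 3, and set $s=(\rho-|B|/p-\eta)^+$.

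**For** $t=1,2,\dots$, independently:

1. Draw $\mathcal T$ and form its clusters.
2. Keep each cluster with probability $s$, and let $Y$ be their union.
3. If $|B\cup Y|>m$, let $Z(t)$ be a uniform $m$-subset of $B\cup Y$. Otherwise, extend $B\cup Y$ arbitrarily to an $m$-set $Z(t)$.

---

**Theorem 1.** *For every attractive $\Sigma$, the design in Algorithm 1 has efficiency at least*

$$\frac m{2p-m}-12p^{-1/4}.$$

*Proof.* Write $a=a(B)$. Lemma 3 gives $|B|+\theta a\le4p^{3/4}$. If $s=0$, then $\rho\le6p^{-1/4}$ and the claim is trivial. Assume $s>0$.

Let $N=|B\cup Y|$. Its conditional mean given $\mathcal T$ is constant, and

$$\mathbb EN\le|B|+sp=m-\eta p,\qquad \operatorname{Var}N=s(1-s)p^2a\le mpa.$$

The inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$, gives

$$\mathbb E(N-m)^+\le\frac{\operatorname{Var}N}{4\eta p}\le\frac{ma}{4\eta}.$$

By Lemma 4 and $r_{B\cup Y}\le r$, step 3 loses at most $a\,r(\mu)/(2\eta)$ in expectation. The function $x/(2-x)$ is 2-Lipschitz on $[0,1]$. Lemma 2 therefore gives

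$$\frac{\mathbb E\,r_Z(\mu)}{r(\mu)}\ge\frac\rho{2-\rho}-\frac{2|B|}p-2\eta-\frac a{2\eta}=\frac\rho{2-\rho}-\frac2p\big(|B|+\theta a\big)-2\eta.$$

The last two terms are at most $8p^{-1/4}$ and $4p^{-1/4}$ in absolute value. ∎

When $\rho$ is small, we use single edges instead of clusters.

**Lemma 5.** *Every attractive $\Sigma$ has a design of efficiency at least $\lfloor m/2\rfloor/p$.*

*Proof.* By (3), the vectors $y_e=\sqrt{w_e}\,\Sigma^{1/2}b_e$ satisfy $\sum_ey_ey_e'=I$. Select $k=\lfloor m/2\rfloor$ edges by the sequential sampler of Hough et al. (2006). That is, if $P_j$ is the orthogonal projection onto the span of the first $j$ selected vectors, select $e$ next with probability $\|(I-P_j)y_e\|^2/(p-j)$. Then

$$\mathbb E[P_{j+1}-P_j\mid P_j]=\frac{I-P_j}{p-j},$$

so $\mathbb EP_k=(k/p)I$.

Let $Z$ be an $m$-set containing the nonzero endpoints of the selected edges. The span of $\{\Sigma^{1/2}\delta_i:i\in Z\}$ contains the range of $P_k$. Hence $r_Z(\mu)\ge\|P_k\Sigma^{-1/2}\mu\|^2$, and taking expectations proves the claim. ∎

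Let $g(p,m)$ be the larger of the guarantees in Theorem 1 and Lemma 5. Then

$$g(p,m)\ge\Big(1-\frac1m-24p^{-1/8}\Big)\frac m{2p-m}.\tag{7}$$

For $\rho\ge p^{-1/8}$, this follows from Theorem 1. For smaller $\rho$, use $\lfloor m/2\rfloor/p\ge(1-1/m)(1-\rho/2)\,m/(2p-m)$.

### Optimality and Detection Delay

**Theorem 2.** *There are an attractive $\Sigma$ and a shift $\mu\neq0$ such that every $m$-set $Z$ satisfies*

$$\frac{r_Z(\mu)}{r(\mu)}\le\Big(1+\frac3p\Big)\frac m{2p-m}.$$

*Proof.* For even $p$, take $\mu=(1,-1,\dots,1,-1)'$ and

$$\Sigma=I+\mathbf 1\mathbf 1'-\frac{\mu\mu'}{2p+1},\qquad \Sigma^{-1}=I+\frac{\mu\mu'-\mathbf 1\mathbf 1'}{p+1}.\tag{8}$$

This matrix is positive definite and attractive, and $r(\mu)=p(2p+1)/(p+1)$. Since $\Sigma_Z\succeq I-\mu_Z\mu_Z'/(2p+1)$, we have $r_Z(\mu)\le m(2p+1)/(2p+1-m)$. The ratio is thus at most

$$\frac{p+1}p\cdot\frac m{2p+1-m}.$$

For odd $p$, use this construction on $p-1$ sensors and add an independent, unshifted sensor. Since $2p-m\ge p+1$, the resulting bound is at most $\frac{p+1}{p-1}\cdot\frac m{2p-m}$, and $\frac{p+1}{p-1}\le1+3/p$. ∎

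**Corollary 1.** *We have*

$$\frac{2p/m-1}{1+3/p}\le\Pi(p,m)\le\frac1{g(p,m)}.$$

*Consequently, as $m\to\infty$ and uniformly in $p>m$,*

$$\Pi(p,m)=(1+o(1))\Big(\frac{2p}m-1\Big).$$

*Proof.* The lower bound follows from (2) and Theorem 2.

For the upper bound, draw the sets $Z(t)$ independently from a design of efficiency at least $g(p,m)$. The observations $(Z(t),X_{Z(t)}(t))$ are then i.i.d. on each side of the change. Let $M_n$ be the likelihood ratio of the first $n$ observations against no change, averaged over a $N(0,I)$ prior on the shift. Put $T_1=\inf\{n:M_n\ge\gamma\}$. By Ville's inequality, $P(T_1<\infty)\le1/\gamma$ when there is no change.

Start a copy of $T_1$ at every epoch, and raise the alarm when any copy stops. By Lorden (1971, Theorem 2), this rule has $ARL_0\ge\gamma$ and delay at most $\mathbb E_\mu T_1$.

Restrict the prior to a ball of radius $\varepsilon$ around $\mu$. By Jensen's inequality, $\log M_n$ is at least a constant plus a random walk whose increments are the log-likelihood ratios averaged over that ball. These increments have finite variance, and their mean $d_\varepsilon$ tends to $\mathbb E\,r_Z(\mu)/2>0$ as $\varepsilon\to0$. For small $\varepsilon$, the elementary renewal theorem gives $\limsup_\gamma\mathbb E_\mu T_1/\log\gamma\le1/d_\varepsilon$. Letting $\varepsilon\to0$ proves the upper bound. The last assertion follows from (7). ∎

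**Remark 1.** Zhang and Hoi seek to maximize the non-centrality $c_n=\sum_{t\le n}(1-\lambda)^{n-t}r_{Z(t)}(\mu)$. Under our design, $\mathbb Ec_n$ is at least $g(p,m)$ times ORACLE's value for every $n$, $\lambda$ and $\mu$, with no learning period.

**Remark 2.** Algorithm 1 needs an expected number of arithmetic operations polynomial in $p$, both to initialize and per epoch. The values $\alpha_B(v)$ are obtained by solving linear systems. By Markov's inequality, a random $B_1$ satisfies (6) with probability at least $1/n$. Weighted spanning trees can be sampled edge by edge using (4).

## Analytical Studies

We compare the worst-case efficiency with that of two standard designs, and then examine the role of attractiveness.

**RAND.** Lemma 4 guarantees efficiency $m(m-1)/(p(p-1))$, and this is exact in the worst case. Give two unit-variance sensors correlation $c\to1$, make all others independent, and shift only the first by $1$. Reading both gives reward $1/(1-c^2)$, while any other set gives at most $1$. So the retained fraction tends to the probability of reading both. In particular, an optimal set may have to include a sensor that has not changed.

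**Determinantal sampling.** With $P(Z)\propto\det(\Sigma_Z/\beta)$, the efficiency is $\lambda_{\min}(\Sigma)/(\lambda_{\min}(\Sigma)+\beta)$ and the expected size is $\operatorname{tr}\Sigma(\Sigma+\beta I)^{-1}$ (Mutný, Dereziński, and Krause 2020). Take $p/2$ independent pairs of the preceding kind. An expected size $m<p/2$ forces $\beta\ge p/(2m)-1$, so the efficiency tends to zero as $c\to1$.

**Table 1.** Worst-case efficiency over attractive models, as $p\to\infty$ with $m/p\to\rho$.

| Strategy | Efficiency |
|---|---|
| Determinantal sampling, $\rho<1/2$ | $0$ |
| RAND | $\rho^2$ |
| Forest sampling | $\rho/(2-\rho)$ |
| Best subset, knowing the shift | $\rho/(2-\rho)$ |

**Positive correlations are not enough.** For even $p$, keep $\mu$ as in (8) and take $\Sigma=I+\mathbf 1\mathbf 1'-(1-\varepsilon)\mu\mu'/p$ with $0<\varepsilon<1$. All correlations are positive. However, $r(\mu)=p/\varepsilon$ while $r_Z(\mu)\le m/(1-\rho)$, so the delay ratio is unbounded as $\varepsilon\to0$, even for $m=p-1$. In both this example and (8), every correlation is within $O(1/p)$ of the value $0.5$ used in Zhang and Hoi's simulations.

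## Conclusions

For attractive Gaussian sensors, reading $m$ of $p$ streams multiplies the first-order detection delay by $(1+o(1))(2p/m-1)$ in the worst case. Adaptation can help for particular shifts, but it does not improve this guarantee, which a data-independent design already attains. The error term in Theorem 1 is informative only for large $p$, and Lemmas 4 and 5 give the better bounds for small systems. We have not determined the exact finite-$p$ price or the lower-order terms of the delay.
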